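# Private Logistic Regression Needs No Margin to Preserve Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Known bounds on the difference in group fairness between a private classifier and its non-private counterpart depend on the margins of the trained model. We ask how large this difference can be when nothing is assumed about margins. For $\ell_2$-regularized logistic regression with normalized features, $n$ records, $p$ parameters and privacy level $\tau$, we prove that its worst-case expectation is of order

$$\sqrt{\frac pn}+\min\Big\{\sqrt{\frac pN},\,N^{-1/3}\Big\}+\frac pN,\qquad N=n\tau^2\ge p .$$

Gaussian output perturbation meets this bound on every distribution. No equally private mechanism that ignores the sensitive attribute does better in the worst case. The rate has a plateau on which the dimension plays no role, because most predictions flipped by privacy cancel each other. For support vector machines, the worst-case difference does not vanish at all.

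## 1 Introduction

Differentially private training changes some decisions of a classifier, and these changes may fall unevenly on different groups. Mangold, Perrot, Bellet and Tommasi (2023) bounded the resulting change in group fairness by $\chi\cdot\widetilde O(\sqrt p/n)$, where $\chi$ is a weighted average of the inverse margins of the trained model.

The factor $\chi$ is not a constant of the problem. It depends on the sample, may grow with $n$, and is infinite when the margin has a density bounded below near zero. The refined versions of the bound remain finite, but they also need few examples to lie near the learned boundary. It is therefore unclear whether some sample size makes the impact of privacy small *whatever the data distribution*, and what that size is.

**Contributions.** We answer this question for the model and mechanism used in the experiments of Mangold et al., namely regularized logistic regression and output perturbation. The randomness of the training sample takes the place of the margin. It moves the boundary enough that few examples are close to it, and it makes the flips of dissimilar examples nearly uncorrelated.

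- We bound the change in accuracy of any group in terms of its expected number of training records, with no condition on margins or densities. This yields bounds for the usual group fairness notions.
- We prove matching lower bounds, with no logarithmic loss, for mechanisms that may output arbitrary classifiers.
- We show that no vanishing bound exists for the hinge loss, or when features can have arbitrarily small norm.

**Related work.** The disparate impact of privacy was observed by Bagdasaryan et al. (2019). Tran et al. (2021) related it to input norms and distances to the boundary, and Xu and Chen (2026) analyzed it in two-layer networks. Other works add a fairness constraint to private learning (Jagielski et al., 2019; Say et al., 2025; Xue and Yu, 2026), or show that privacy, fairness and accuracy can be incompatible (Cummings et al., 2019; Sanyal et al., 2022). Our object is instead the difference in fairness between the private and non-private models.

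Besides Mangold et al., the closest work is that of Emelianov and Perrot (2024). They bound this difference for output perturbation of a fixed linear model, through the distribution of its angular margins. Kulynych et al. (2023) compute, also for a fixed model, the disagreement between two private runs. Neither analysis gives a rate until the margins are controlled. Moreover, our rate cannot be obtained by bounding disagreement (Remark 5.3).

Several of our tools are borrowed. Devroye and Wagner (1979) used anti-concentration of sums to prove distribution-free stability of potential function rules. Our lower bounds use many small subpopulations, as in Sanyal et al. (2022), and couplings of datasets, as in Acharya et al. (2018). They also exploit the difficulty of privately locating a threshold (Chaudhuri and Hsu, 2011; Feldman and Xiao, 2014).

## 2 Preliminaries

Let $\mathcal D$ be the law of a record $(X,S,Y)$, with features $X\in\mathbb R^p$, sensitive attribute $S$ and label $Y\in\{\pm1\}$. Put $Z=YX$. The training set $D$ consists of $n$ independent records. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

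**Assumption 2.1 (Normalized features).** For some $r>0$, we have $r\le\|X\|\le1$ almost surely.

This holds with $r=1$ for unit-norm features. After rescaling, it also holds for bounded features with an intercept coordinate.

For $0<\mu\le1$, the non-private model is

$$h^*=\arg\min_{h\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\log\big(1+e^{-\langle h,Z_i\rangle}\big)+\frac\mu2\|h\|^2. \tag{1}$$

We identify a randomized classifier with its mean prediction $H(x)\in[-1,1]$. A model $h$ breaks ties with a fair coin, so that $H(x)=\operatorname{sgn}\langle h,x\rangle$ with $\operatorname{sgn}0=0$.

### 2.1 Fairness

The accuracy of $h$ conditioned on an event $E$ is

$$\operatorname{Acc}_E(h)=\tfrac12+\tfrac12\,\mathbb E_{\mathcal D}\big[\operatorname{sgn}\langle h,Z\rangle\mid E\big].$$

Following Maheshwari and Perrot (2022) and Mangold et al. (2023), we take a partition into groups $E_1,\dots,E_K$ and consider fairness measures

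$$F_k(h)=C_k^0+\sum_{k'=1}^KC_k^{k'}\operatorname{Acc}_{E_{k'}}(h), \tag{2}$$

whose coefficients do not depend on $h$. Demographic Parity, Equalized Odds, Equality of Opportunity and Accuracy Parity have this form, with $\sum_{k'\ge1}|C_k^{k'}|\le2$ (Mangold et al., 2023, Appendix A). Each compares a rate in one sensitive group with the same rate in the whole population.

### 2.2 Differential Privacy

We use the concentrated differential privacy of Bun and Steinke (2016), which describes Gaussian noise exactly.

**Definition 2.2.** A mechanism $\mathcal A$ is *$\tau$-private* if the Rényi divergences satisfy $\mathrm D_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\alpha\tau^2/2$ for all $\alpha>1$ and all $D,D'$ differing in one record. It is *blind* if it does not read the sensitive attributes.

Every $\epsilon$-differentially private mechanism is $\epsilon$-private. For datasets differing in $j$ records, the bound becomes $\alpha j^2\tau^2/2$ (Bun and Steinke, 2016, Propositions 1.4 and 1.9). By Pinsker's inequality, the two output laws are then within $j\tau/2$ in total variation.

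The sensitivity of $h^*$ is at most $2/(\mu n)$ (Chaudhuri et al., 2011). Hence output perturbation,

$$h^{\rm priv}=h^*+\frac{2}{\mu n\tau}\,G,\qquad G\sim\mathcal N(0,I_p),$$

is blind and $\tau$-private. The usual calibration for $(\epsilon,\delta)$-privacy is $\tau=\epsilon/\sqrt{2\log(1.25/\delta)}$. We assume $\tau\le1/2$, which covers $\epsilon\le1$ and $\delta\le0.1$. Our rate function is

$$\Psi(m)=\sqrt{\frac pm}+\min\Big\{\sqrt{\frac p{m\tau^2}},\,(m\tau^2)^{-1/3}\Big\}+\frac p{m\tau^2}.$$

It satisfies $\Psi(am)\le\Psi(m)/a$ for $0<a\le1$.

## 3 Sampling Noise and Flipped Predictions

We first study models that are sums of independent vectors. We then show that logistic regression fluctuates enough for this analysis to apply.

### 3.1 Cancellation of Flipped Predictions

**Lemma 3.1 (Cancellation).** *Let $\nu$ be a measure of mass at most one on the unit sphere of $\mathbb R^p$, and let $\Sigma=\int zz^\top d\nu$. Let $U=u_0+\sum_{i=1}^n\xi_i$, where $u_0$ is fixed and the $\xi_i$ are i.i.d. and centered, with $\|\xi_i\|\le2$. Suppose that $\operatorname{Cov}(U)\succeq m\Sigma$ for some $m>0$, and that $G\sim\mathcal N(0,I_p)$ is independent of $U$. Then*

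$$\mathbb E\,\Big|\int\big(\operatorname{sgn}\langle U+G/\tau,z\rangle-\operatorname{sgn}\langle U,z\rangle\big)\,d\nu(z)\Big|\le C\,\Psi(m).$$

*Proof.* (Sketch) Let $v(z)=z^\top\Sigma z$ and $N_0=m\tau^2$. The prediction at $z$ flips with probability $O((N_0v(z))^{-1/2})$, which is small when $v(z)$ is large. When $v(z)$ is small, $z$ is nearly orthogonal to most other points, and a Fourier estimate shows that their flips are nearly uncorrelated. The two cases balance at $v(z)=N_0^{-1/3}$. Appendix A gives the full proof. ∎

### 3.2 Fluctuations of the Optimal Model

Let $h_0$ minimize the population version of (1), and let $M$ be the population Hessian at $h_0$. Put

$$\psi(t)=\frac1{1+e^t},\qquad T=\langle h_0,Z\rangle,\qquad g=\psi(T)Z-\mu h_0.$$

To first order, $h^*-h_0$ is an average of copies of $M^{-1}g$. The covariance of this vector can be degenerate. However, predictions do not change when a model is multiplied by a positive number, so we may add artificial noise along $h_0$. The next lemma shows that this always suffices.

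**Lemma 3.2 (Non-degeneracy).** *For every distribution with $\|X\|\le1$,*

$$\operatorname{Cov}(M^{-1}g)+h_0h_0^\top\succeq c\mu\,\mathbb E\big[ZZ^\top\mathbf 1\{|T|\le1\}\big].$$

The proof, in Appendix B, is where the shape of the logistic loss matters.

## 4 Bounding the Relative Fairness without Margins

We can now state the main upper bound. Expectations are over the training set and the privacy noise.

**Theorem 4.1 (Conditional accuracy).** *Under Assumption 2.1, every event $E$ of probability $q>0$ satisfies*

$$\mathbb E\,\big|\operatorname{Acc}_E(h^{\rm priv})-\operatorname{Acc}_E(h^*)\big|\le\frac{C}{\mu^{7/2}r^2}\,\Psi(nq).$$

*Proof.* (Sketch) A random positive multiple of $h^*$ is a sum $U$ plus a remainder. By Lemma 3.2, $U$ satisfies the hypothesis of Lemma 3.1 with $m$ proportional to $nq$. We control the remainder by splitting the sample in two. Appendix C gives the full proof. ∎

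The triangle inequality in (2) gives the following.

**Corollary 4.2 (Group fairness).** *Under Assumption 2.1, every measure of the form (2) satisfies*

$$\mathbb E\,\big|F_k(h^{\rm priv})-F_k(h^*)\big|\le\frac{C}{\mu^{7/2}r^2}\sum_{k'=1}^K|C_k^{k'}|\,\Psi\big(n\,\mathbb P(E_{k'})\big).$$

Apart from $r$, the distribution enters this bound only through the group proportions. With $N=n\tau^2$, the rate has three regimes.

| Dimension | Order of $\Psi(n)$ |
|---|---|
| $p\le N^{1/3}$ | $\sqrt{p/N}$ |
| $N^{1/3}\le p\le\min\{N^{1/3}/\tau^2,\,N^{2/3}\}$ | $N^{-1/3}$ |
| larger $p\le N$ | $\sqrt{p/n}+p/N$ |

The term $\sqrt{p/n}$ is the usual uniform convergence rate for halfspaces. When $\tau$ is of constant order, all three regimes reduce to it. They separate as privacy gets stronger.

## 5 Tightness of the Bound

Let $\mathcal P$ be the set of distributions with $\|X\|=1$ and $S\in\{\pm1\}$ under which each value of $(S,Y)$ has probability at least $1/8$. Let $F$ be any of the four notions of Section 2.1, taken for the sensitive group $1$ and, where relevant, the label $1$. For a mechanism $\mathcal A$ that outputs an arbitrary classifier $x\mapsto H(x)$, define

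$$\operatorname{Gap}(\mathcal A)=\sup_{\mathcal D\in\mathcal P}\ \mathbb E\,\big|F(\mathcal A(D))-F(h^*)\big|.$$

### 5.1 Lower Bounds for Private Mechanisms

**Theorem 5.1.** *Let $1\le p\le N=n\tau^2$, and let $\mathcal A$ be $\tau$-private. Then:*

- *(a)* $\operatorname{Gap}(\mathcal A)\ge c\min\{\sqrt{p/N},N^{-1/3}\}$;
- *(b)* $\operatorname{Gap}(\mathcal A)\ge c\,p/N$ *if $\mathcal A$ is blind;*
- *(c)* $\operatorname{Gap}(\mathcal A)\ge c\sqrt{p/n}$.

*Parts (a) and (b) also hold for $(\epsilon,\delta)$-differentially private mechanisms, with $\tau=\epsilon+2\delta\le1/2$.*

*Proof.* (Sketch) On $d$ orthogonal features, logistic regression takes $d$ majority votes. Each is within $1/\tau$ records of a tie with probability about $\sqrt{d/N}$. At $d=N^{1/3}$, one such vote appears with constant probability and costs $1/d$, which gives (a). When the votes are slightly biased, the errors acquire a common sign, which gives (b). Exact ties are broken by features too fine for a private mechanism to locate, which gives (c). Appendices D and E give the full proof. ∎

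Combining this with Corollary 4.2 determines the minimax rate.

**Corollary 5.2.** *For $1\le p\le n\tau^2$,*

$$c\,\Psi(n)\le\inf_{\mathcal A\text{ blind, }\tau\text{-private}}\operatorname{Gap}(\mathcal A)\le C\mu^{-7/2}\,\Psi(n),$$

*and output perturbation satisfies the upper bound.*

In particular, a rate of $\widetilde O(\sqrt p/n)$ cannot hold uniformly over distributions, even for $p=1$.

**Remark 5.3.** For $p\le N$, there is a distribution on which every $\tau$-private mechanism disagrees with $h^*$ on an expected fraction at least $c\sqrt{p/N}$ of the population (Appendix D). This exceeds $\Psi(n)$ by a factor of order up to $1/\tau$. Counting flipped predictions therefore cannot give Theorem 4.1.

### 5.2 Role of the Assumptions

**Proposition 5.4.** *Let $p=2$, let $F$ be Demographic Parity, and let $n$ exceed an absolute constant. Make either of the following changes:*

- *(i) allow all features with $\|X\|\le1$ in $\mathcal P$;*
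- *(ii) replace the logistic loss in (1) by the hinge loss, with $\mu=1/8$.*

*Then $\operatorname{Gap}(\mathcal A)\ge1/5$ for every $\tau$-private mechanism, for any finite $\tau$.*

The proof is in Appendix E. By (ii), a Lipschitz loss with strongly convex regularization is not enough for a margin-free guarantee.

## 6 Conclusion

For regularized logistic regression with normalized features, the impact of privacy on group fairness vanishes uniformly over distributions. We determined its worst-case order in $n$, $p$ and $\tau$.

Our upper bound is in expectation and concerns binary labels and output perturbation. We do not claim that its dependence on $\mu$ and $r$ is sharp. The lower bound $p/N$ is proved only for blind mechanisms, and the lower bound $\sqrt{p/n}$ only under concentrated privacy. Multi-class models and DP-SGD remain open.

## A Cancellation (Proof of Lemma 3.1)

Write $N_0=m\tau^2$, $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$, $v(z)=\|z\|_\Sigma^2$ and $\lambda(z)=z^\top\Sigma^+z$, where $\Sigma^+$ is the pseudo-inverse. We consider only $z$ in the range of $\Sigma$, which carries $\nu$. The Cauchy–Schwarz inequality and a trace computation give

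$$|\langle\theta,z\rangle|\le\sqrt{\lambda(z)}\,\|\theta\|_\Sigma,\qquad\frac1{v(z)}\le\lambda(z),\qquad\int\lambda\,d\nu\le p. \tag{3}$$

In particular, $\int v^{-1/2}d\nu\le\sqrt p$.

**Bounding small-ball probabilities.** Let $\|\theta\|\le1/2$. Since $\cos t\le1-t^2/3$ on $[-2,2]$,

$$|\mathbb Ee^{i\langle\theta,\xi_1\rangle}|^2=\mathbb E\cos\langle\theta,\xi_1-\xi_1'\rangle\le1-\tfrac23\operatorname{Var}\langle\theta,\xi_1\rangle,$$

where $\xi_1'$ is an independent copy of $\xi_1$. Hence every sum $U'$ of at least $n/3$ of the $\xi_i$ satisfies

$$|\mathbb Ee^{i\langle\theta,U'\rangle}|\le e^{-m\|\theta\|_\Sigma^2/9}. \tag{4}$$

Esseen's (1966) inequality states that $\sup_b\mathbb P(|W-b|\le1)\le C\int_{-1/2}^{1/2}|\mathbb Ee^{itW}|\,dt$ for every real random variable $W$. Covering an interval by unit intervals, we obtain

$$\sup_b\mathbb P\big(|\langle U',z\rangle-b|\le t\big)\le\frac{C(1+t)}{\sqrt{m\,v(z)}}\qquad(t\ge0). \tag{5}$$

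A flip at $z$ requires $|\langle U,z\rangle|\le|\langle G,z\rangle|/\tau$. By (5), this has probability at most $C/\sqrt{N_0v(z)}$. Integrating over $z$ gives the bound $C\sqrt{p/N_0}$. It remains to prove the bound $C(\sqrt{p/m}+N_0^{-1/3}+p/N_0)$, since the smaller of the two is at most $C\Psi(m)$.

**Smoothing the sign.** Fix a smooth even function $\varphi:\mathbb R\to[0,1]$ supported in $[-1/4,1/4]$, with $\varphi(0)=1$. Set

$$s(a)=\frac1\pi\int\varphi(t)\frac{\sin ta}t\,dt.$$

The function $s$ is odd, and $s'$ is a Schwartz function of integral $2$. Thus $|s(a)-\operatorname{sgn}a|\le C(1+|a|)^{-2}$.

Summing (5) over unit intervals shows that replacing $\operatorname{sgn}$ by $s$ at $\langle U,z\rangle$ costs at most $C/\sqrt{mv(z)}$ in $L^1$. The same holds at $\langle U+G/\tau,z\rangle$, by conditioning on $G$. At a total cost $C\sqrt{p/m}$, we may therefore replace the integrand of the lemma by

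$$\Delta_z=s(\langle U+G/\tau,z\rangle)-s(\langle U,z\rangle).$$

It satisfies

$$|\Delta_z|\le C,\qquad\mathbb E|\Delta_z|\le C/\sqrt{N_0v(z)}. \tag{6}$$

Let $\mathcal B=\{z:v(z)\le N_0^{-1/3},\ \lambda(z)\le N_0\}$. By (6) and Markov's inequality for $\lambda$,

$$\int_{\mathcal B^c}\mathbb E|\Delta_z|\,d\nu\le C\big(N_0^{-1/3}+p/N_0\big). \tag{7}$$

On $\mathcal B$ we bound the second moment $\iint\mathbb E[\Delta_z\Delta_{z'}]\,d\nu\,d\nu$. Write $\gamma=\langle z,z'\rangle$.

**Pairs with $|\gamma|>1/2$.** Since $\int\gamma^2d\nu(z')=v(z)$, the points $z'$ with $|\gamma|>1/2$ have mass at most $4v(z)$. By (6), these pairs contribute at most

$$C\int_{\mathcal B}\sqrt{v(z)/N_0}\,d\nu\le CN_0^{-2/3}. \tag{8}$$

**Pairs with $|\gamma|\le1/2$.** We have

$$\Delta_z=\frac1{i\pi}\int\frac{\varphi(t)}t\,e^{it\langle U,z\rangle}\big(e^{it\langle G,z\rangle/\tau}-1\big)\,dt.$$

Put $\theta=tz+t'z'$. The expectation of $(e^{it\langle G,z\rangle/\tau}-1)(e^{it'\langle G,z'\rangle/\tau}-1)$ equals

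$$\big(1-e^{-t^2/2\tau^2}\big)\big(1-e^{-t'^2/2\tau^2}\big)+\big(e^{-\|\theta\|^2/2\tau^2}-e^{-(t^2+t'^2)/2\tau^2}\big).$$

Its modulus is at most $t^2t'^2/\tau^4+|\gamma tt'|/\tau^2$. On the support of $\varphi(t)\varphi(t')$ we have $\|\theta\|\le1/2$, so (4) gives

$$|\mathbb E\Delta_z\Delta_{z'}|\le\iint_{\mathbb R^2}\Big(\frac{|\gamma|}{\tau^2}+\frac{|tt'|}{\tau^4}\Big)e^{-m\|\theta\|_\Sigma^2/9}\,dt\,dt'. \tag{9}$$

By symmetry, it suffices to treat pairs with $\lambda:=\lambda(z)\le\lambda':=\lambda(z')$. We have

$$(1-\gamma^2)t'=\langle\theta,z'\rangle-\gamma\langle\theta,z\rangle,\qquad t=\langle\theta,z\rangle-\gamma t'.$$

Together with (3), these identities yield

$$|t'|\le2\sqrt{\lambda'}\,\|\theta\|_\Sigma,\qquad|t|\le\big(\sqrt\lambda+2|\gamma|\sqrt{\lambda'}\big)\|\theta\|_\Sigma. \tag{10}$$

Let $\Omega$ be the determinant of the quadratic form $(t,t')\mapsto\|\theta\|_\Sigma^2$. The first inequality in (10) gives

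$$\Omega=v(z)\min_t\|tz+z'\|_\Sigma^2\ge\frac{v(z)}{4\lambda'}.$$

The integrals of $e^{-m\|\theta\|_\Sigma^2/9}$ and of $\|\theta\|_\Sigma^2e^{-m\|\theta\|_\Sigma^2/9}$ over $\mathbb R^2$ are $9\pi/(m\sqrt\Omega)$ and $81\pi/(m^2\sqrt\Omega)$. Inserting (10) in (9), we get

$$|\mathbb E\Delta_z\Delta_{z'}|\le C\sqrt{\frac{\lambda'}{v(z)}}\Big(\frac{|\gamma|}{N_0}+\frac{\sqrt{\lambda\lambda'}+|\gamma|\lambda'}{N_0^2}\Big)\le C\Big(\frac{|\gamma|\sqrt{\lambda'}}{N_0\sqrt{v(z)}}+\frac{\lambda\lambda'}{N_0^2}\Big).$$

The last step uses $\lambda'\le N_0$ and $1/v(z)\le\lambda$. By Cauchy–Schwarz, $\int|\gamma|\sqrt{\lambda'}\,d\nu(z')\le\sqrt{v(z)\,p}$. These pairs therefore contribute at most $C(\sqrt p/N_0+p^2/N_0^2)$.

**Combining the bounds.** We have

$$\sqrt p/N_0=(N_0^{-2/3})^{3/4}(p^2/N_0^2)^{1/4}\le N_0^{-2/3}+p^2/N_0^2.$$

With (8), this gives $\mathbb E(\int_{\mathcal B}\Delta_z\,d\nu)^2\le C(N_0^{-2/3}+p^2/N_0^2)$. Taking the square root, then adding (7) and the smoothing cost, proves the lemma. ∎

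## B Non-degeneracy (Proof of Lemma 3.2)

Write $\psi=\psi(T)$. The optimality condition and the Hessian are

$$\mu h_0=\mathbb E[\psi Z],\qquad M=\mu I+\mathbb E[\psi(1-\psi)ZZ^\top].$$

Comparing the objective at $h_0$ and at $0$ gives $\|h_0\|^2\le2/\mu$. Let $V=\mathbb E[\psi^2ZZ^\top]\preceq I$ and $\|x\|_V^2=x^\top Vx$.

Fix $x\in\mathbb R^p$, and put $u=M^{-1}x$ and $A=\psi\langle u,Z\rangle$. Then

$$\mathbb EA^2=\|u\|_V^2,\qquad\mathbb EA=\mu\langle u,h_0\rangle,\qquad\operatorname{Var}A=\operatorname{Var}\langle x,M^{-1}g\rangle.$$

The identity $x=Mu$ reads

$$x=\mu u+\mathbb E[(1-\psi)AZ]. \tag{11}$$

The last term has Euclidean norm at most $\mathbb E|A|$. Since $\mu\le1$ and $V\preceq I$,

$$\|x\|_V\le2\sqrt{\mathbb EA^2}\le2\big(\sqrt{\operatorname{Var}A}+|\mathbb EA|\big).$$

To bound $\mathbb EA$, take the inner product of (11) with $h_0$. With $B=T(1-\psi(T))$, this gives

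$$\langle h_0,x\rangle=(1+\mathbb EB)\,\mathbb EA+\operatorname{Cov}(A,B).$$

We have $|B|\le\|h_0\|$. Moreover $B\ge0$ when $T\ge0$, and $B\ge-|T|e^{-|T|}\ge-1/e$ when $T<0$. Hence $1+\mathbb EB\ge1/2$, and

$$|\mathbb EA|\le2|\langle h_0,x\rangle|+2\|h_0\|\sqrt{\operatorname{Var}A}.$$

It follows that $\|x\|_V^2\le C\mu^{-1}(\operatorname{Var}A+\langle h_0,x\rangle^2)$. The lemma follows because $\psi\ge1/(1+e)$ when $|T|\le1$. ∎

## C Conditional Accuracy (Proof of Theorem 4.1)

We may assume $n\tau^2\ge1$, since otherwise $\Psi(nq)\ge1$. Bars denote averages over the sample. Let $\widehat M$ be the Hessian of (1) at $h_0$, and let $w=h^*-h_0$.

The gradient of (1) at $h_0$ is $-\bar g$, where $\mathbb Eg=0$, $\|g\|\le2$ and $\mathbb E\|g\|^2\le1$. Strong convexity and Taylor's formula give

$$\|w\|\le\|\bar g\|/\mu,\qquad\|\widehat Mw-\bar g\|\le\|w\|^2. \tag{12}$$

**Points far from the population boundary.** At a test point with $|T|>1$, the two models can disagree only if $\|w\|\ge1/2$ or $2|\langle G,Z\rangle|/(\mu n\tau)\ge1/2$. By Chebyshev's inequality, this has probability at most $20/(\mu^2n)$.

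The remaining test points are described by the measure

$$\nu(\cdot)=\mathbb P\big(Z/\|Z\|\in\cdot\,,\ |T|\le1\ \big|\ E\big).$$

Its matrix $\Sigma$ satisfies $r^2q\,\Sigma\preceq\mathbb E[ZZ^\top\mathbf 1\{|T|\le1\}]$.

**Rescaling the model.** Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $\{\pm1/2\}$, independent of $D$ and $G$. Define

$$\alpha=\frac{\mu n}2(1+\bar\zeta)>0,\qquad\xi_i=\frac\mu2\big(M^{-1}g_i+\zeta_ih_0\big),\qquad U=\frac{\mu n}2h_0+\sum_i\xi_i.$$

Since $M\succeq\mu I$ and $\|\mu h_0\|\le1$, we have $\|\xi_i\|\le2$. By Lemma 3.2, $\operatorname{Cov}(U)\succeq m\Sigma$ with $m=c\mu^3r^2nq$. Also,

$$\alpha h^*-U=\frac{\mu n}2\big(w-M^{-1}\bar g+\bar\zeta w\big),\qquad\alpha h^{\rm priv}=\alpha h^*+(1+\bar\zeta)\,G/\tau.$$

Let $Q=n(\bar\zeta^2+\|\bar g\|^2+\|\widehat M-M\|_F^2)$. From (12),

$$\|w-M^{-1}\bar g\|\le\mu^{-1}\big(\|w\|^2+\|\widehat M-M\|_F\|w\|\big),$$

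so that $\|\alpha h^*-U\|\le2\mu^{-2}Q$. Since $1/\tau\le\sqrt n$, we also have $|\bar\zeta\langle G,z\rangle|/\tau\le Q+\langle G,z\rangle^2$.

**Removing the remainder.** The variable $Q$ is $1/n$ times the squared norm of a sum of $n$ i.i.d. centered vectors with bounded second moment. Split the indices into two halves, each of size at least $n/3$. Then $Q\le Q_1+Q_2$, where $Q_j\ge0$ depends only on half $j$ and $\mathbb EQ_j\le C$.

Fix a unit vector $z$ and put $R_j=3\mu^{-2}Q_j+\langle G,z\rangle^2$. The bounds above show that

$$|\langle\alpha h^{\rm priv}-U-G/\tau,z\rangle|\le R_1+R_2.$$

Thus $\langle h^{\rm priv},z\rangle$ and $\langle U+G/\tau,z\rangle$ have the same sign unless $|\langle U+G/\tau,z\rangle|\le2R_j$ for some $j$. Condition on $G$ and on half $j$, and apply (5) to the other half. The probability of this event is at most

$$\sum_{j=1}^2\frac{C(1+\mathbb ER_j)}{\sqrt{mv(z)}}\le\frac{C\mu^{-2}}{\sqrt{mv(z)}}.$$

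The same argument compares $\langle h^*,z\rangle$ with $\langle U,z\rangle$. Integrating over $\nu$ and applying Lemma 3.1, we obtain

$$\mathbb E\big|\operatorname{Acc}_E(h^{\rm priv})-\operatorname{Acc}_E(h^*)\big|\le C\Big(\frac1{\mu^2n}+\frac1{\mu^2}\sqrt{\frac pm}+\Psi(m)\Big).$$

Substituting $m=c\mu^3r^2nq$ proves the theorem. ∎

## D Close Votes (Proof of Theorem 5.1(a) and (b))

These parts use only that neighboring datasets give output laws within $\tau/2$ in total variation. Under $(\epsilon,\delta)$-privacy this distance is at most $(e^\epsilon-1+2\delta)/(e^\epsilon+1)\le\epsilon/2+\delta$, which gives the last claim of the theorem.

**The distributions.** Fix $d\le p$, $\beta\in[0,1/2]$ and $b\in\{\pm1\}^d$. Draw a cell $J$ uniformly from $\{1,\dots,d\}$, an independent fair sign $A$, and a sign $B$ with $\mathbb E[B\mid J,A]=\beta b_J$. Set

$$X=Ae_J,\qquad S=Ab_J,\qquad Y=AB.$$

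This distribution belongs to $\mathcal P$. For a classifier $H$, define

$$\Gamma(H)=\mathbb E[SH(X)]=\frac1d\sum_jb_jH_j,\qquad H_j=\frac{H(e_j)-H(-e_j)}2.$$

The attribute $S$ is balanced, and $SY$ has mean $\beta$ and is independent of $(X,S)$. Hence $F=\Gamma/2$ for Demographic Parity, and $F=(1-\beta)\Gamma/2$ for Equalized Odds and Equality of Opportunity.

For Accuracy Parity, take $SY$ as the sensitive attribute, which again gives $F=(1-\beta)\Gamma/2$. This recoding of records preserves privacy, blindness and $\mathcal P$. It therefore suffices to bound the error in $\Gamma$.

Let $n_j$ be the number of records in cell $j$, and let $T_j$ be the sum of their signs $B$. The objective (1) separates over coordinates, so $H_j^*=\operatorname{sgn}T_j$. We use two settings:

1. $\beta=0$ and $b=(1,\dots,1)$.
2. $\beta=\sqrt{d/n}$, with $b$ drawn uniformly before the sample.

In both, given all the $(J_i,A_i)$, the sign patterns of different cells are independent. With $\vartheta=\operatorname{artanh}\beta$, the pattern of cell $j$ has density

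$$(1-\beta^2)^{n_j/2}\cosh(\vartheta T_j) \tag{13}$$

with respect to fair signs.

**Close cells.** Let $\kappa=\lfloor1/\tau\rfloor\ge2$, so that $n/d\ge\kappa^2\ge4$. Call cell $j$ *typical* if $n/(2d)\le n_j\le4n/d$, and *close* if $\kappa/2\le|T_j|\le\kappa$. By the Chernoff and Markov inequalities, a cell is typical with probability at least $1-e^{-1/2}-1/4>1/10$.

In a typical cell, (13) is at least $(3/4)^8$, and $\kappa\le\min\{n_j,\sqrt{2n_j}\}$. The interval $[\kappa/2,\kappa]$ contains at least $c\kappa$ integers with the parity of $n_j$. By Stirling's formula, a sum of $n_j$ fair signs takes each of these values with probability at least $c/\sqrt{n_j}$. So, on the event that cell $j$ is typical,

$$\mathbb P(j\text{ is close}\mid J_1,\dots,J_n)\ge c\kappa\sqrt{d/n}\ge c\sqrt{d/N}. \tag{14}$$

To *reflect* a close cell, choose $|T_j|$ of its majority signs uniformly at random and flip the labels of those records. This replaces $T_j$ by $-T_j$. It preserves the law of $(X_i,Y_i)_{i\le n}$, because (13) depends only on $|T_j|$. It changes at most $\kappa$ records, so it moves the output law by at most $1/2$ in total variation.

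**Proof of (a).** Use the first setting, with $d=\min\{p,\lfloor N^{1/3}\rfloor\}$. Here $S$ is a function of $X$. Obtain $D'$ from $D$ by reflecting the first close cell, if there is one. The set of close cells is unchanged, so $D'$ has the law of $D$.

When a close cell exists, the values of $\Gamma(H^*)$ on $D$ and $D'$ differ by $2/d$, while the two output laws share mass at least $1/2$. The mechanism's expected errors on $D$ and $D'$ then sum to at least $1/d$. Therefore

$$\mathbb E|\Gamma(H)-\Gamma(H^*)|\ge\frac{\mathbb P(\text{some cell is close})}{2d}.$$

With probability at least $1/20$, at least $d/20$ cells are typical. By (14), conditional independence and $d^3\le N$,

$$\mathbb P(\text{some cell is close})\ge\tfrac1{20}\big(1-e^{-cd^{3/2}/\sqrt N}\big)\ge c\,d^{3/2}/\sqrt N.$$

The error is thus at least $c\sqrt{d/N}$, which proves (a).

**Proof of (b).** Use the second setting, with $d=p$. Given $(X_i,Y_i)_{i\le n}$, the output of a blind mechanism is independent of $b$, and $b_j$ has mean $\tanh(\vartheta T_j)$. Hence

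$$\mathbb E[\Gamma(H^*)-\Gamma(H)]=\frac1d\sum_j\mathbb E\big[\tanh(\vartheta|T_j|)\,(1-H_j\operatorname{sgn}T_j)\big].$$

Every integrand is nonnegative. Reflecting cell $j$ reverses $\operatorname{sgn}T_j$ and changes the mean of $H_j$ by at most $1$, so

$$\mathbb E[1-H_j\operatorname{sgn}T_j\mid j\text{ is close}]\ge1/2. \tag{15}$$

In a close cell, $\tanh(\vartheta|T_j|)\ge\tanh(\beta\kappa/2)\ge c\sqrt{p/N}$, since $\beta\kappa\le1$. With (14) and (15), the error averaged over $b$ is at least $cp/N$. Some $b$ attains this bound. ∎

In the first setting, (15) holds without blindness. Taking $d=p$ in (14) and (15) then proves Remark 5.3.

## E Hidden Thresholds (Proofs of Theorem 5.1(c) and Proposition 5.4)

Let $\mathcal I_L$ be the set of dyadic subintervals of $[0,1]$ with lengths $1,\frac12,\dots,2^{1-L}$. Let $\theta_I$ be the midpoint of $I\in\mathcal I_L$. Each construction below gives distributions $\mathcal D_I$ that mix two kinds of records with equal probability.

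- An *anchor* has $Y=1$ and a fair sign $S$ independent of its features.
- A *probe* draws $\theta$ uniformly from $I$. It has $S=\operatorname{sgn}(\theta-\theta_I)$ and an independent fair label $Y$. The law of its features given $\theta$ does not depend on $I$.

Each value of $(S,Y)$ has probability at least $1/8$. Let $\Gamma_I(H)=\mathbb E_{\mathcal D_I}[SH(X)]$, to which only probes contribute. Then $F=\Gamma_I/2$ for Demographic Parity, and $F=\Gamma_I/3$ for Equalized Odds and Equality of Opportunity. After the recoding of Appendix D, $F=\Gamma_I/2$ for Accuracy Parity.

**Lemma E.1.** *For every $\tau$-private mechanism $\mathcal A$, some $I\in\mathcal I_L$ satisfies $\mathbb E|\Gamma_I(\mathcal A(D))|\le e^{n^2\tau^2/2}/\sqrt L$ for all datasets $D$.*

*Proof.* Let $f(\theta)\in[-1,1]$ be the mean prediction of $H$ on a probe with parameter $\theta$. Then $2|I|^{1/2}\Gamma_I(H)$ is the Haar coefficient of $f$ on $I$. Bessel's inequality gives $\sum_I|I|\,\Gamma_I(H)^2\le1$.

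Fix a dataset $D_0$. Since $\sum_I|I|=L$, some $I$ has $\mathbb E\,\Gamma_I(\mathcal A(D_0))^2\le1/L$. Every $D$ differs from $D_0$ in at most $n$ records, so $\mathrm D_2(\mathcal A(D)\|\mathcal A(D_0))\le n^2\tau^2$. The likelihood ratio thus has second moment at most $e^{n^2\tau^2}$, and Cauchy–Schwarz gives the claim. ∎

Since $L$ can be arbitrarily large, it remains to bound $\mathbb E\,\Gamma_I(H^*)$ from below, uniformly in $I$ and $L$. In a fixed plane, write $u_\theta=(\cos\theta,\sin\theta)$ and $u_\theta^\perp=(\sin\theta,-\cos\theta)$, so that $\langle u_{\theta_I},u_\theta^\perp\rangle=\sin(\theta-\theta_I)$.

**Proof of Theorem 5.1(c).** For $p\le2$, the claim follows from (a). Let $p\ge3$, so that $n\ge12$. Put $d=p-2$, and take the plane orthogonal to $e_1,\dots,e_d$. Anchors have $X=u_{\theta_I}$. Probes draw an independent uniform cell $J$ and have

$$X=\sqrt{1-\eta^2}\,e_J+\eta\,u_\theta^\perp.$$

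Let $n_j$ and $T_j$ be the number of training probes in cell $j$ and the sum of their labels. Fix all random draws and let $\eta\downarrow0$. By the implicit function theorem, $h^*$ is a smooth function of $\eta$ near $0$.

At $\eta=0$, the objective separates. We have $\operatorname{sgn}h_j^*=\operatorname{sgn}T_j$, and the planar part of $h^*$ is $a\,u_{\theta_I}$. Suppose that the sample contains an anchor, so that $a>0$.

If $T_j\ne0$, the prediction is constant on cell $j$ for small $\eta$, and this cell contributes nothing to $\Gamma_I$. If $T_j=0$, the optimality condition reads

$$\mu h_j^*=-\frac{\sqrt{1-\eta^2}}{2n}\sum_{i\in\text{cell }j}\tanh\frac{\langle h^*,X_i\rangle}2.$$

Differentiating at $\eta=0$ shows that a test probe in cell $j$ has score

$$\eta a\Big(\sin(\theta-\theta_I)-\frac{\sum_{i\in\text{cell }j}\sin(\theta_i-\theta_I)}{4\mu n+n_j}\Big)+O(\eta^2).$$

For almost every $\theta$, its limiting prediction is therefore $\operatorname{sgn}(\theta-\theta_I-t_j)$ for some $t_j$. By concavity of the sine, $|t_j|$ is at most the average of $|\theta_i-\theta_I|$ over the cell, and $t_j=0$ for an empty cell.

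The $\theta_i$ are independent of the record types, cells and labels. So the conditional mean of $|t_j|$ is at most $|I|/4$. The correlation of the limiting prediction with $S$ is $1-2|t_j|/|I|$, whose conditional mean is at least $1/2$.

The sample has no anchor with probability $2^{-n}$. By dominated convergence,

$$\liminf_{\eta\downarrow0}\ \mathbb E\,\Gamma_I(H^*)\ge\tfrac14\,\mathbb P(T_1=0)-2^{-n}.$$

The characteristic function of $T_1$ is $(1-\frac{1-\cos t}{2d})^n\ge0$, so $0$ is a most likely value. Its variance is $n/(2d)$, so at least half of its mass lies on at most $3\sqrt{n/d}$ integers. Thus $\mathbb P(T_1=0)\ge\frac16\sqrt{d/n}$, and the lower limit is at least $\frac1{48}\sqrt{d/n}$.

Choose $L$ so that the bound of Lemma E.1 is at most $\frac1{200}\sqrt{d/n}$. Then choose one $\eta>0$ for which $\mathbb E\,\Gamma_I(H^*)\ge\frac1{100}\sqrt{d/n}$ for all the finitely many $I\in\mathcal I_L$. Since $d\ge p/3$, Lemma E.1 proves (c). ∎

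**Proof of Proposition 5.4(i).** Take anchors $u_{\theta_I}$ and probes $\eta\,u_\theta^\perp$. If the sample contains an anchor, $h^*$ tends to a positive multiple of $u_{\theta_I}$ as $\eta\downarrow0$. Its prediction on almost every probe then tends to $S$. Hence $\liminf_{\eta\downarrow0}\mathbb E\,\Gamma_I(H^*)\ge\frac12-2^{-n}$. Choose $L$ large and then $\eta$ small, and apply Lemma E.1 with $F=\Gamma_I/2$. ∎

**Proof of Proposition 5.4(ii).** Take probes $u_\theta^\perp$. Let anchors be uniform on the orthonormal pair $z_\pm=(u_{\theta_I}\pm u_{\theta_I}^\perp)/\sqrt2$, with sample counts $n_\pm$. Let $\bar z=\frac1n\sum_{\text{probes}}Y_iX_i$.

The model $h=z_++z_-=\sqrt2\,u_{\theta_I}$ has margin exactly $1$ on anchors, and margin at most $\sqrt2\sin(1/2)<1$ on probes. It therefore minimizes the regularized hinge loss whenever

$$\tfrac18(z_++z_-)=a_+z_++a_-z_-+\bar z\quad\text{for some }a_\pm\in[0,n_\pm/n].$$

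This holds if $\|\bar z\|\le1/16$ and $n_\pm\ge3n/16$. By Chebyshev's inequality, that event has probability at least $1-C/n$. On it, $h^*=h$ predicts $S$ on almost every probe, so $\mathbb E\,\Gamma_I(H^*)\ge\frac12-C/n$. Lemma E.1 with $L$ large completes the proof. ∎
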